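# A Short Proof of the Conjugate Formula for the Product of Two Positive-Definite Quadratic Forms

Claude

*Autonomous unpublished manuscript*

**Abstract** Answering a question of Hiriart-Urruty, Xia [*J. Oper. Res. Soc. China* **1**(3), 333–338, 2013] expressed the Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms, convex or not, as the maximum of a function of one variable. We give a short proof of this theorem from the arithmetic–geometric mean and Cauchy–Schwarz inequalities, with no analysis of stationary points in $\mathbb{R}^n$. The same argument gives a formula for any finite number of positive-definite factors.

**Keywords** Legendre–Fenchel conjugate · Quadratic form · Arithmetic–geometric mean inequality

## 1 Introduction

For $h:\mathbb{R}^n\to\mathbb{R}$, write

$$h^*(x)=\sup_{y\in\mathbb{R}^n}\{x^Ty-h(y)\}$$

for its Legendre–Fenchel conjugate. Throughout, $A$ and $B$ are real symmetric positive-definite matrices of order $n$. Question 11 of Hiriart-Urruty [1] asks for the conjugate of

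$$f(y)=\frac14(y^TAy)(y^TBy).$$

For a fixed $x\ne0$, the known answers use the function

$$p(\alpha)=3\alpha^{1/3}\left(\frac{x^T(A+\alpha B)^{-1}x}{4}\right)^{2/3},\qquad \alpha>0.$$

Zhao settled the convex case.

**Theorem 1.1** ([7]) *If $f$ is convex and $x\neq0$, then $f^*(x)=p(\alpha)$ for every real solution $\alpha$ of*

$$\alpha=\frac{x^T(A+\alpha B)^{-1}A(A+\alpha B)^{-1}x}{x^T(A+\alpha B)^{-1}B(A+\alpha B)^{-1}x}.\tag{1}$$

Xia [5, Theorem 2.1] then showed that $f^*(x)$ is the maximum of $p$ whether or not $f$ is convex. His proof, the only one we know for the general case, has three steps. It reduces the system $\nabla f(y)=x$ to (1) and back, evaluates $x^Ty-f(y)$ at the solutions, and identifies (1) with the equation $p'(\alpha)=0$.

The proof below needs none of these steps. It rests on the observation that *every* value $p(\alpha)$ is the conjugate at $x$ of a simple upper bound for $f$, and that at each point one of these bounds is exact.

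The bounds themselves are not new. Replacing a product by a minimum of weighted sums is the parametric device of multiplicative programming; see Kuno and Konno [2] and, for several factors, Kuno, Yajima and Konno [3]. Yuan and Parrilo [6, Sect. 3] use the same bounds for quadratic forms, in particular in an adaptation of Newman's proof of the Kantorovich inequality. Closest to our argument, Peregudin [4, Corollary 4.2(i)] combines them with an exchange of two infima to minimize means of quadratic forms on the sphere. Our contribution is to apply this device to the conjugate. No result of these papers is assumed.

## 2 Main Result

For $\alpha>0$, put

$$f_\alpha(y)=\frac{\big(y^T(A+\alpha B)y\big)^2}{16\alpha}.$$

Expanding the squares gives the arithmetic–geometric mean inequality in the form

$$f_\alpha(y)-f(y)=\frac{(y^TAy-\alpha\,y^TBy)^2}{16\alpha}\ \ge\ 0.\tag{2}$$

**Lemma 2.1** *If $x\ne0$ and $\alpha>0$, then $f_\alpha^*(x)=p(\alpha)$. The supremum is attained at a positive multiple $y_\alpha$ of $(A+\alpha B)^{-1}x$.*

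*Proof* Let $C=A+\alpha B$ and $s=(x^TC^{-1}x)^{1/2}>0$. By the Cauchy–Schwarz inequality, for $r\ge0$ the maximum of $x^Ty=(C^{-1/2}x)^T(C^{1/2}y)$ subject to $y^TCy=r^2$ is $sr$, attained at $y=(r/s)C^{-1}x$. Hence

$$f_\alpha^*(x)=\sup_{r\ge0}\left\{sr-\frac{r^4}{16\alpha}\right\}.$$

This concave function of $r$ is largest at $r=(4\alpha s)^{1/3}$, where it equals $\frac34sr=3\alpha^{1/3}(s^2/4)^{2/3}=p(\alpha)$. $\square$

Xia's theorem now follows from one chain of inequalities.

**Theorem 2.1** *The conjugate $f^*$ is finite on $\mathbb{R}^n$, and $f^*(0)=0$. For $x\neq0$, the function $p$ has a global maximizer $\alpha^*>0$, and*

$$f^*(x)=p(\alpha^*)=\max_{\alpha>0}p(\alpha).$$

*Proof* We have $f(y)\ge c\|y\|^4$ with $c=\frac14\lambda_{\min}(A)\lambda_{\min}(B)>0$. So the continuous function $x^Ty-f(y)$ tends to $-\infty$ as $\|y\|\to\infty$ and has a maximizer $y^*$. Thus $f^*(x)$ is finite, and $f^*(0)=-\min f=0$.

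Let $x\ne0$. Choose $\alpha^*>0$ with $y^{*T}Ay^*=\alpha^*\,y^{*T}By^*$, which is possible because the two forms are both positive or both zero at any point. By (2), $f_{\alpha^*}(y^*)=f(y^*)$, and $f_\alpha\ge f$ for all $\alpha>0$. Lemma 2.1 therefore gives, for all $\alpha>0$,

$$p(\alpha)=f_\alpha^*(x)\ \le\ f^*(x)=x^Ty^*-f_{\alpha^*}(y^*)\ \le\ f_{\alpha^*}^*(x)=p(\alpha^*).$$

Hence $\alpha^*$ maximizes $p$, and taking $\alpha=\alpha^*$ shows that $f^*(x)=p(\alpha^*)$. $\square$

**Remark 1** One may also allow those $\alpha\le0$ for which $A+\alpha B$ is invertible, using real cube roots. For them $p(\alpha)\le0<p(\alpha^*)$, so the maximum and the maximizers do not change.

The proof of the main theorem is now complete. We add two further uses of the argument. The first recovers Theorem 1.1 and the uniqueness result of [5, Theorem 2.2] without counting the roots of a polynomial.

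**Theorem 2.2** *Let $x\ne0$. Every global maximizer of $p$ solves (1). If $f$ is convex, then (1) has exactly one real solution $\alpha$, and $f^*(x)=p(\alpha)$.*

*Proof* The right-hand side of (1) is positive wherever it is defined, so only $\alpha>0$ need be considered. Then (1) says that $\alpha=y_\alpha^TAy_\alpha/y_\alpha^TBy_\alpha$. By (2), this is equivalent to $f_\alpha(y_\alpha)=f(y_\alpha)$.

If $\alpha$ maximizes $p$, then

$$p(\alpha)=x^Ty_\alpha-f_\alpha(y_\alpha)\le x^Ty_\alpha-f(y_\alpha)\le f^*(x)=p(\alpha).$$

Equality holds throughout, so $\alpha$ solves (1).

Now let $f$ be convex. The concave polynomial $x^Ty-f(y)$ has only one maximizer $y^*$. Otherwise it would be constant on a segment, and hence on a line, although it tends to $-\infty$. If $\alpha$ solves (1), the nonnegative function $f_\alpha-f$ vanishes at $y_\alpha$, and so does its gradient. Since $y_\alpha$ maximizes $x^Ty-f_\alpha(y)$, we get $\nabla f(y_\alpha)=\nabla f_\alpha(y_\alpha)=x$. Concavity forces $y_\alpha=y^*$, and so $\alpha=y^{*T}Ay^*/y^{*T}By^*=\alpha^*$. $\square$

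The second concerns products of finitely many forms. Zhao [8] related their conjugates to a system of equations, and Xia [5, Sect. 3] asked about extending his work to them.

**Theorem 2.3** *Let $A_1,\dots,A_m$ be real symmetric positive-definite matrices of order $n$, and let $F(y)=\prod_{i=1}^m\frac12y^TA_iy$. Put $W=\{w\in(0,\infty)^m: w_1\cdots w_m=1\}$ and $C_w=\sum_{i=1}^m w_iA_i$. Then, for every $x\in\mathbb{R}^n$,*

$$F^*(x)=\max_{w\in W}\ (2m-1)\left(\frac{x^TC_w^{-1}x}{2m}\right)^{m/(2m-1)}.$$

*Proof* Both sides vanish at $x=0$, so let $x\neq0$. For $w\in W$, the arithmetic–geometric mean inequality for the numbers $\frac12w_i\,y^TA_iy$ gives

$$F(y)\le F_w(y):=\left(\frac{y^TC_wy}{2m}\right)^m.$$

At $y\ne0$, equality holds for the $w\in W$ given by $w_i=2F(y)^{1/m}/(y^TA_iy)$. At $y=0$, it holds for every $w$.

Put $s=(x^TC_w^{-1}x)^{1/2}$. The Cauchy–Schwarz step of Lemma 2.1 yields

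$$F_w^*(x)=\max_{r\ge0}\left\{sr-\frac{r^{2m}}{(2m)^m}\right\}=(2m-1)\left(\frac{s^2}{2m}\right)^{m/(2m-1)},$$

the maximum being attained where $r^{2m-1}=(2m)^{m-1}s$.

Since $F(y)\ge c\|y\|^{2m}$ for some $c>0$, the function $x^Ty-F(y)$ has a maximizer $y^*$. Choose $w^*\in W$ with $F_{w^*}(y^*)=F(y^*)$. For every $w\in W$,

$$F_w^*(x)\le F^*(x)=x^Ty^*-F_{w^*}(y^*)\le F_{w^*}^*(x).$$

Hence $F^*(x)=\max_{w\in W}F_w^*(x)$. $\square$

For $m=2$, the substitution $w=(\alpha^{-1/2},\alpha^{1/2})$ gives back the formula of Theorem 2.1.

## 3 Conclusion

The product $f$ of two positive-definite quadratic forms is the pointwise minimum of the functions $f_\alpha$, each of which involves a single quadratic form. Conjugation turns this minimum into the maximum of the values $f_\alpha^*(x)=p(\alpha)$. This proves Xia's theorem, explains where the function $p$ comes from, and shows why convexity plays no role. With $m$ positive-definite factors, the same reasoning expresses the conjugate as a maximum over $m-1$ free parameters.

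## References

[1] Hiriart-Urruty, J.B.: Potpourri of conjectures and open questions in nonlinear analysis and optimization. *SIAM Rev.* **49**(2), 255–273 (2007)

[2] Kuno, T., Konno, H.: A parametric successive underestimation method for convex multiplicative programming problems. *J. Glob. Optim.* **1**(3), 267–285 (1991)

[3] Kuno, T., Yajima, Y., Konno, H.: An outer approximation method for minimizing the product of several convex functions on a convex set. *J. Glob. Optim.* **3**, 325–335 (1993)

[4] Peregudin, A.: Sharp quadratic majorants of weighted power means of quadratic forms. arXiv:2609.39921 (2026)

[5] Xia, Y.: A note on Legendre–Fenchel conjugate of the product of two positive-definite quadratic forms. *J. Oper. Res. Soc. China* **1**(3), 333–338 (2013)

[6] Yuan, C., Parrilo, P.A.: Semidefinite relaxations of products of nonnegative forms on the sphere. arXiv:2102.13220 (2021)

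[7] Zhao, Y.B.: The Legendre–Fenchel conjugate of the product of two positive definite quadratic forms. *SIAM J. Matrix Anal. Appl.* **31**(4), 1792–1811 (2010)

[8] Zhao, Y.B.: Convexity conditions and the Legendre–Fenchel transform for the product of finitely many positive definite quadratic forms. *Appl. Math. Optim.* **62**(3), 411–434 (2010)
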